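# Trust-region Gauss–Newton methods at rank-deficient solutions: an exact second-order criterion and generic R-order two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region Gauss–Newton method is studied with the usual radius updates and with minimum-length exact solutions of the subproblems. We consider a solution of a $C^2$ system, square or not, where a local error bound holds, the Jacobian is rank deficient, and no inequality or bound is active. An index $\ell$ is defined from the first two derivatives at the solution. If $\ell$ is finite, every sequence of iterates converging to the solution reduces the residual quadratically within $\ell$ iterations. If $\ell$ is infinite, some $C^2$ system with the same two derivatives satisfies the error bound and has a sequence that converges only linearly. For almost all second derivatives compatible with the error bound, $\ell$ is at most the rank of the Jacobian and every infinite sequence converging to the solution has R-order exactly two. This also holds within the class of gradient systems. No exceptional set of starting points is needed, although the Gauss–Newton step may be unbounded near the solution.

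*Keywords:* Nonlinear systems; Trust-region methods; Gauss–Newton method; Error bound; Nonisolated solutions

## 1. Introduction

We consider the system

$$\Theta(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Theta:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $m$ and $n$ are arbitrary, and $\Omega$ is a box. Mixed equalities and inequalities take this form after slack variables are added. When the solution set $S$ is not discrete, the standard substitute for nonsingularity at $x^*\in S$ is the local error bound

$$\operatorname{dist}(x,S)\le\alpha\|\Theta(x)\|\qquad\text{for all }x\text{ near }x^*. \tag{1.2}$$

Macconi, Morini and Porcelli [12] proposed two trust-region methods for (1.1). Their Levenberg–Marquardt method converges quadratically under (1.2). Their Gauss–Newton method, TREI-GN, has no regularization parameter and did better in their experiments, but its local analysis also requires $\Theta'(x^*)$ to have full rank. This leaves open how an unregularized trust-region method behaves in the rank-deficient case, which is the main reason for introducing (1.2). The same question arises for Moré's algorithm [13,14], which also takes the Gauss–Newton step whenever it fits in the trust region.

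The known fast rates under (1.2) come from suppressing the small singular values of the Jacobian. One can tie a regularization parameter to the residual [7,10,17], tie the radius to the residual [5,6], or truncate the singular value decomposition [18]. The pseudoinverse iteration of Ben-Israel [2] converges quadratically if the rank is locally constant [4]. Without such provisions the evidence is mostly negative. Newton iterates for Lagrange systems tend to be attracted to points where the error bound fails [9]. In minimization, Rebjock and Boumal showed that exact trust-region steps may escape from nonisolated minimizers [15], whereas truncated conjugate gradients give superlinear convergence [16].

We show that the ratio test alone is generically sufficient. Assume that $\Theta$ is $C^2$ near a solution $x^*$ interior to $\Omega$, that (1.2) holds, and that $r=\operatorname{rank}\Theta'(x^*)$ satisfies $0<r<\min\{m,n\}$. Let every trial step be the minimum-length solution of the trust-region subproblem. We define an index $\ell\in\{1,2,\dots,\infty\}$ by an algebraic condition on $\Theta'(x^*)$ and $\Theta''(x^*)$, and prove the following.

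- If $\ell<\infty$, every sequence converging to $x^*$ satisfies $\|\Theta(x_{k+\ell})\|=O(\|\Theta(x_k)\|^2)$. Every sequence that comes close enough to $x^*$, and whose steps stay below a problem-dependent constant, converges to a solution at this rate (Theorem 4.1).
- If $\ell=\infty$, convergence can be merely linear for a $C^2$ system with the same two derivatives that satisfies (1.2) (Theorem 4.2). Thus $\ell<\infty$ is the weakest condition on these derivatives that guarantees R-superlinear convergence.
- For almost all admissible second derivatives, $\ell\le r$ and every infinite sequence converging to $x^*$ has R-order exactly two. The same is true among systems $\Theta=\nabla f$ (Theorem 4.3).

The proofs follow the direction from which the iterates approach $S$. Direction maps were used for Newton's method at singular roots by Griewank and Osborne [8]. Here certain directions produce long steps, and an arbitrary sequence cannot be kept away from them. However, the ratio test prevents such steps from undoing earlier progress, and the curvature of $S$ determines the next direction. An intersection argument then shows that, generically, at most $r-1$ long steps occur in any late window of fixed length.

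Section 2 defines the index and Section 3 states the method. The theorems are proved in Section 4. Section 5 gives examples, and Section 6 lists some remaining questions.

**Notations.** Norms are Euclidean, $B_\epsilon(x)$ is an open ball, and $A^+$ is the Moore–Penrose inverse. We write $t(x)=\operatorname{dist}(x,S)$, $t_k=t(x_k)$ and $\Theta_k=\Theta(x_k)$. The letter $C$ denotes positive constants that may change from line to line. A sequence $x_k\to\bar x$ has R-order at least $\omega>1$ if $\liminf_k|\log\|x_k-\bar x\||^{1/k}\ge\omega$, and exactly $\omega$ if the limit exists and equals $\omega$.

## 2. Preliminaries

The following hypothesis is in force throughout.

**Assumption 2.1.** The point $x^*\in S$ is interior to $\Omega$, the map $\Theta$ is $C^2$ near $x^*$, the bound (1.2) holds, and $0<r<\min\{m,n\}$.

Put $d=n-r$ and $e=m-r$. After a translation and orthogonal changes of variables and equations, we may suppose that

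$$x^*=0,\qquad \Theta'(x^*)=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad A\in\mathbb R^{r\times r}\text{ nonsingular}. \tag{2.1}$$

We split $\Theta=(\Theta^1,\Theta^2)$ and $w=(v,u)\in\mathbb R^r\times\mathbb R^d$ accordingly. Near $x^*$, the quantities $t(x)$ and $\|\Theta(x)\|$ are comparable. The manifold statement below is due to Behling and Iusem [1].

**Lemma 2.1.** *Near $x^*$, the set $S$ is a $C^2$ manifold of dimension $d$. At its points $s$, the matrix $\Theta'(s)$ has rank $r$ and its kernel is the tangent space. Moreover,*

$$\Theta''(x^*)[w,w]=\big(A\,B(w),\ N(v)+2M(v)u\big), \tag{2.2}$$

*where $B:\mathbb R^n\to\mathbb R^r$ and $N:\mathbb R^r\to\mathbb R^e$ are homogeneous quadratic maps and $M:\mathbb R^r\to\mathbb R^{e\times d}$ is linear.*

**Proof.** Locally, $\{\Theta^1=0\}$ is a graph $\{(\varphi(z),z)\}$ with $\varphi'(0)=0$, and it contains $S$. The function $\psi(z)=\Theta^2(\varphi(z),z)$ has $\psi'(0)=0$. If $x$ is a point of the graph close to $x^*$ and $s$ is a nearest solution, then

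$$\|x-s\|\le\alpha\|\Theta^2(x)-\Theta^2(s)\|\le\tfrac12\|x-s\|.$$

Hence $S$ coincides locally with the graph. The matrix $\Theta'(s)$ vanishes on the tangent space and has rank at least $r$, so its rank is $r$. Finally, $\psi''(0)=0$ says that the second block of (2.2) has no term quadratic in $u$. □

The curvature of $S$ is given by $\varphi''(0)[u,u]=-B(0,u)$. We call $(B,N,M)$ the *data* at $x^*$. All data are admissible: with $x=(y,z)$ and $g(x)=y+\frac12B(x)$, the map

$$F(x)=\big(Ag(x),\ \tfrac12N(g(x))+M(g(x))z\big) \tag{2.3}$$

satisfies (1.2), (2.1) and (2.2).

In the *gradient case* $\Theta=\nabla f$, we use the same orthogonal matrix for variables and equations. Then $A$ and $M(v)$ are symmetric, and

$$f'''(x^*)[w,w,w]=h(v)+3N(v)^Tu+3u^TM(v)u \tag{2.4}$$

for a cubic form $h$. The vector $AB(w)$ is one third of the gradient of (2.4) with respect to $v$. In this case the data are $(A,h,N,M)$.

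The next lemma describes the small singular values of the Jacobian. Sequence indices are omitted.

**Lemma 2.2.** *Let $x\to x^*$ with $x\notin S$, let $t=t(x)$, and let $s$ be a solution nearest to $x$. Suppose that $(x-s)/t$ converges. Its limit has the form $(v,0)$, and $\Theta(x)/t\to(Av,0)$. There are orthogonal matrices $P\to I_m$ and $Q\to I_n$ such that*

$$P^T\Theta'(x)Q=\begin{pmatrix}\tilde A&0\\0&t\tilde M\end{pmatrix},\qquad P^T\Theta(x)=\begin{pmatrix}t\tilde a\\-\frac12t^2\tilde N\end{pmatrix}, \tag{2.5}$$

*where $(\tilde A,\tilde a,\tilde M,\tilde N)\to(A,Av,M(v),N(v))$. In the gradient case one may take $P=Q$.*

**Proof.** The first assertions follow from Taylor's formula and the fact that $x-s$ is normal to $S$ at $s$.

Let the first $r$ columns of $P$ and $Q$ span the dominant left and right singular subspaces of $\Theta'(x)$. These subspaces converge to coordinate subspaces, so we can arrange $P\to I_m$ and $Q\to I_n$. This gives the block structure and the limits of $\tilde A$ and $\tilde a$.

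Write $P^T(\Theta'(x)-\Theta'(s))Q=tE$. Then $E\to\Theta''(x^*)[(v,0),\cdot]$. Since $\Theta'(s)$ has rank $r$, the Schur complement of the leading block of $P^T\Theta'(s)Q$ vanishes. Thus $\tilde M=E_{22}+O(t)\to M(v)$. Finally,

$$\Theta(x)=\Theta'(x)(x-s)-\tfrac12\Theta''(x^*)[x-s,x-s]+o(t^2).$$

The last $d$ components of $Q^T(x-s)$ are $o(t)$. Multiplying by $P^T$ therefore gives $\tilde N\to N(v)$. □

We call the unit vector $v$ the *limit direction* of the sequence.

**Definition 2.1.** Unit vectors $v\in\mathbb R^r$ and $u\in\mathbb R^d$ form a *singular pair* if

$$\operatorname{rank}M(v)<\min\{d,e\}\qquad\text{and}\qquad M(v)u=0.$$

A *singular chain* is a sequence of singular pairs $(v_i,u_i)$ such that $B(0,u_i)\in\mathbb Rv_{i+1}$ for consecutive terms. The *index* is the least $\ell\ge1$ for which no singular chain has $\ell$ terms. It is infinite if there is no such $\ell$.

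If the index is finite, then $B(0,u)\ne0$ for every singular pair. Otherwise that pair could be repeated indefinitely.

## 3. The method and its algorithmic options

Let $p(x,\Delta)$ be the minimum-length solution of

$$\min\{\|\Theta(x)+\Theta'(x)p\|:\ \|p\|\le\Delta\}. \tag{3.1}$$

It is the Gauss–Newton step $p^N(x)=-\Theta'(x)^+\Theta(x)$ if $\|p^N(x)\|\le\Delta$. In all cases [13],

$$p(x,\Delta)=-\big(\Theta'(x)^T\Theta'(x)+\lambda I\big)^+\Theta'(x)^T\Theta(x),\qquad \|p(x,\Delta)\|=\min\{\Delta,\|p^N(x)\|\}, \tag{3.2}$$

where $\lambda\ge0$, and $\lambda=0$ if the step is interior to the trust region. Fix $0<\beta\le\bar\beta<1$ and $0<\gamma_1\le\gamma_2<1$.

**Trust-region Gauss–Newton method, $k$th iteration.**

Input: $x_k\notin S$ and a radius $\Delta>0$.

1. Compute $p=p(x_k,\Delta)$ and
$$\rho=\frac{\|\Theta_k\|^2-\|\Theta(x_k+p)\|^2}{\|\Theta_k\|^2-\|\Theta_k+\Theta'(x_k)p\|^2}.$$
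2. If $\rho<\beta$, replace $\Delta$ by a number in $[\gamma_1\|p\|,\gamma_2\Delta]$ and return to Step 1.
3. Set $p_k=p$, $\Delta_k=\Delta$ and $x_{k+1}=x_k+p_k$.
4. Choose the next initial radius $\Delta^{\rm new}\ge\gamma_1\|p_k\|$, with $\Delta^{\rm new}\ge\|p_k\|$ if $\rho\ge\bar\beta$.

The method stops at a solution or a stationary point of $\|\Theta\|^2$. Only infinite sequences are considered below.

The radius rules include those implemented in [12]. They also include rules of MINPACK type [13,14], without variable scaling, which satisfy in addition

$$\Delta^{\rm new}\le\gamma_3\|p_k\| \tag{3.3}$$

for a constant $\gamma_3$. We use (3.3) only to count rejected steps.

There are two differences from TREI-GN. First, we omit its treatment of bounds, which has no effect on the steps (3.2) while the trust region lies in $\Omega$. Second, when $p^N$ is too long, TREI-GN approximates the solution of (3.1) by a dogleg step, whereas we solve (3.1) exactly.

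## 4. Convergence results

Fix $\delta>0$ such that $\Theta$ is $C^2$ on the closure of $B_{2\delta}(x^*)\subset\Omega$. We begin with estimates that do not involve the index.

**Lemma 4.1.** *There are $\nu,C>0$ such that the following holds for all $x\notin S$ near $x^*$ and all $\Delta>0$. Let $t=t(x)$, $p=p(x,\Delta)$ and $\tau=\min\{1,\Delta/t\}$, and let $\rho$ be the ratio in Step 1.*

*(i) If $\rho\ge\beta$, then $\|\Theta(x+p)\|^{1/2}\le(1-\beta\tau/8)\|\Theta(x)\|^{1/2}$.*

*(ii) If $\|p\|\le\nu\sqrt t$, then $\rho\ge\bar\beta$.*

*(iii) If $\|p\|\le\delta$, and either $\Delta\ge t$ or $\|p\|<\Delta$, then $t\le C\|p\|$ and $\|\Theta(x+p)\|\le C\|p\|^2$.*

**Proof.** Let $s$ be a nearest solution. Comparison with the step $\tau(s-x)$ gives

$$\|\Theta(x)+\Theta'(x)p\|\le(1-\tau)\|\Theta(x)\|+C\tau t^2\le(1-\tau/2)\|\Theta(x)\|.$$

The denominator of $\rho$ is therefore at least $\frac\tau2\|\Theta(x)\|^2$, and (i) follows.

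If $\|p\|\le\sqrt t$, the numerator and denominator differ by at most $Ct\|p\|^2$. Hence

$$|1-\rho|\le \frac{C\|p\|^2}{\min\{\Delta,t\}}\le C\max\{\|p\|,\|p\|^2/t\},$$

which proves (ii).

In case (iii), $p$ is at least as good as $s-x$ for the linearized residual, so $\|\Theta(x)+\Theta'(x)p\|\le Ct^2$. Now (1.2) gives $t\le C\|p\|$, and Taylor's formula gives the last bound. □

Next we describe all limits of normalized steps. Let $\mathcal M$ be the space of $e\times d$ matrices, or of symmetric matrices in the gradient case. Let $\mathcal G\subset\mathcal M\times\mathbb R^e\times\mathbb{RP}^d$ be the closure of

$$\big\{(Y,b,[1:-\tfrac12Y^+b])\big\}\ \cup\ \big\{(Y,b,[0:u]):\ Y\text{ is rank deficient},\ Yu=0\big\}. \tag{4.1}$$

A *link* is a pair of unit vectors $(v,w)\in\mathbb R^r\times\mathbb R^n$ such that

$$w=(\sigma v,u),\qquad \big(M(v),N(v),[\sigma:u]\big)\in\mathcal G$$

for some scalar $\sigma$. Let $X$ be the set of links, and let $X'$ consist of those with $M(v)$ rank deficient. A singular pair $(v,u)$ gives the link $(v,(0,u))\in X'$.

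**Lemma 4.2.** *Let $x\to x^*$, $x\notin S$, have limit direction $v$. Let $p=p(x,\Delta)$, and suppose that $\Delta/t(x)\to\infty$ and $p/\|p\|\to w$.*

*(i) The pair $(v,w)$ is a link. If $\|p\|/t(x)\to\infty$, then $w=(0,u)$ and $(v,u)$ is a singular pair.*

*(ii) If $p\to0$, then $\Theta^1(x+p)/\|p\|^2\to\frac12AB(w)$. If also the points $x+p$ lie outside $S$ and have limit direction $v_+$, then $B(w)\in\mathbb Rv_+$.*

**Proof.** By (2.5) and (3.2), $p=-tQ(a,b)$, where

$$a=(\tilde A^T\tilde A+\lambda I)^{-1}\tilde A^T\tilde a,\qquad b=-\tfrac12(\tilde M^T\tilde M+\lambda t^{-2}I)^+\tilde M^T\tilde N.$$

The vector $a$ is bounded, and

$$\|\tilde Mb\|\le\tfrac12\|\tilde N\|,\qquad \|b\|\le\tfrac12\|\tilde M^+\|\,\|\tilde N\|. \tag{4.2}$$

It suffices to treat subsequences on which $\|p\|/t$ is bounded or tends to infinity.

In the first case, eventually $\|p\|<\Delta$ and $\lambda=0$. Then $a\to v$ and $b=-\frac12\tilde M^+\tilde N$, so $(v,w)$ is a link.

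In the second case, $\|b\|\to\infty$ and $w=(0,u)$. The first bound in (4.2) gives $M(v)u=0$, and the second shows that $M(v)$ is rank deficient. This proves (i). Moreover, $\lambda t^{-2}b=-\tilde M^T(\tilde Mb+\frac12\tilde N)$ is bounded, so $\lambda=o(t^2)$.

In both cases,

$$P^T\big(\Theta(x)+\Theta'(x)p\big)=\big(t\lambda\tilde A^{-T}a,\ -t^2(\tilde Mb+\tfrac12\tilde N)\big)=\big(o(t^3),\,O(t^2)\big).$$

Since $P\to I_m$, the first $r$ components of $\Theta(x)+\Theta'(x)p$ are $o(t^2)$. If $p\to0$, they are $o(\|p\|^2)$ by Lemma 4.1(iii), and Taylor's formula gives the limit in (ii). The last assertion follows because $\Theta^1(x+p)/t(x+p)\to Av_+$. □

The convergence results concern sequences that satisfy, for some $k_0$,

$$x_{k_0}\in B_\epsilon(x^*),\qquad \|p_k\|\le\bar\Delta\quad\text{for all }k\ge k_0. \tag{4.3}$$

A sequence converging to $x^*$ satisfies (4.3) for all positive $\epsilon$ and $\bar\Delta$. So does a sequence started in $B_\epsilon(x^*)$ with radii at most $\bar\Delta$.

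**Lemma 4.3.** *Let the index be finite. There is $\bar\Delta>0$ with the following property. For each $\epsilon_1>0$ there is $\epsilon>0$ such that every sequence satisfying (4.3) remains in $B_{\epsilon_1}(x^*)$ for $k\ge k_0$ and converges to some $\bar x\in S$. Moreover,*

$$\|x_k-\bar x\|\le C\|\Theta_k\|^{1/2}\quad(k\ge k_0),\qquad \Delta_k/t_k\to\infty. \tag{4.4}$$

**Proof.** By compactness, $\|B(0,u)\|$ is bounded away from zero on singular pairs. Choose $\bar\Delta\le\delta$ so that $\Theta(x^*+\sigma(0,u))\ne0$ for all these $u$ and all $0<\sigma\le\bar\Delta$.

We claim that accepted steps of length at most $\bar\Delta$ satisfy

$$\|p\|\le C\sqrt{t(x)} \tag{4.5}$$

for $x$ near $x^*$. Otherwise there are $x\to x^*$ and accepted steps with $\|p\|/\sqrt{t(x)}\to\infty$ and $\|p\|\to\sigma\le\bar\Delta$. Along a subsequence, Lemma 4.2(i) yields a singular pair $(v,u)$. If $\sigma>0$, then $\|\Theta(x+p)\|\le\|\Theta(x)\|\to0$ contradicts the choice of $\bar\Delta$. If $\sigma=0$, Lemma 4.2(ii) gives $\|p\|^2\le C\|\Theta(x+p)\|\le Ct(x)$, again a contradiction.

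Let $\tau_k=\min\{1,\Delta_k/t_k\}$. If $\tau_k<1$, then $\|p_k\|\le\tau_kt_k$. Together with (4.5) and Lemma 4.1(i), this gives

$$\|p_k\|\le C\tau_k\sqrt{t_k}\le C\big(\|\Theta_k\|^{1/2}-\|\Theta_{k+1}\|^{1/2}\big)$$

while $x_k$ is near $x^*$. For small $\epsilon$, summation and induction prove that the sequence stays in the prescribed ball, converges, and satisfies the first bound in (4.4).

We now show that

$$\Delta_{k+1}\ge\min\{\Delta_k,\ \|\Theta_{k+1}\|^{1/2}/C\}. \tag{4.6}$$

If iteration $k+1$ rejects a step, Lemma 4.1(ii) gives $\Delta_{k+1}\ge\gamma_1\nu\sqrt{t_{k+1}}$. Otherwise $\Delta_{k+1}$ is the radius chosen in Step 4. If $\Delta_k\ge t_k$ or $\|p_k\|<\Delta_k$, then (4.6) follows from Lemma 4.1(iii). In the remaining case $\|p_k\|=\Delta_k<t_k\le\nu\sqrt{t_k}$, so $\rho\ge\bar\beta$ and $\Delta_{k+1}\ge\Delta_k$.

The residuals decrease, so (4.6) implies $\Delta_k\ge\min\{\Delta_{k_0},\|\Theta_k\|^{1/2}/C\}$. If the residuals had a positive limit, $\tau_k$ would be bounded away from zero, contrary to Lemma 4.1(i). Hence $\bar x\in S$ and $\Delta_k/t_k\to\infty$. □

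From now on $\bar\Delta$ is the constant of Lemma 4.3.

**Theorem 4.1.** *Let Assumption 2.1 hold and let the index $\ell$ be finite. There are $\epsilon,C>0$ such that every sequence satisfying (4.3) converges to a solution, with R-order at least $2^{1/\ell}$, and*

$$\|\Theta_{k+\ell}\|\le C\|\Theta_k\|^2\qquad\text{for all large }k.$$

*If $\ell=1$, the iterates converge Q-quadratically.*

**Proof.** There are $K,\epsilon_1>0$ such that, whenever $x_k,\dots,x_{k+\ell}\in B_{\epsilon_1}(x^*)$, some $i\in\{k,\dots,k+\ell-1\}$ satisfies $\|p_i\|\le Kt_i$. If not, take counterexamples with $K\to\infty$ and $\epsilon_1\to0$, and pass to a subsequence on which all directions and normalized steps converge. By Lemma 4.2, the limits form a singular chain with $\ell$ terms, which is impossible.

Apply Lemma 4.3 with this $\epsilon_1$. For large $k$ and $i$ as above, Lemma 4.1(iii) and monotonicity give

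$$\|\Theta_{k+\ell}\|\le\|\Theta_{i+1}\|\le CK^2t_i^2\le C\|\Theta_k\|^2.$$

The R-order follows from (4.4). If $\ell=1$, then $\|x_{k+1}-\bar x\|\le K\sum_{i>k}t_i\le Ct_k^2\le C\|x_k-\bar x\|^2$. □

The condition on the index cannot be weakened in terms of the first two derivatives.

**Theorem 4.2.** *Let $A$ be nonsingular and let $(B,N,M)$ have infinite index. There are a $C^2$ map $\Theta$ satisfying Assumption 2.1, (2.1) and (2.2), a number $\eta\in(0,1)$, and points $x_k\to x^*$ such that*

$$x_{k+1}=x_k+p^N(x_k),\qquad \|x_{k+1}-x_k\|/\eta^k\to1.$$

*Started at any sufficiently late $x_k$ with radius at least $\|p^N(x_k)\|$, the method generates the tail of this sequence without rejections.*

**Proof.** We construct approximate Gauss–Newton steps for a map of the form (2.3), and then perturb the map to make them exact. There are two cases.

(a) If $B(0,u)\ne0$ for all singular pairs, compactness and a diagonal argument give an infinite singular chain $(v_k,u_k)$. After changes of sign, $v_{k+1}=B(0,u_k)/\|B(0,u_k)\|$. Put $\phi=0$.

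(b) If a singular pair $(v,u)$ has $B(0,u)=0$, put $(v_k,u_k)=(v,u)$ and $\phi(z)=|u^Tz|^{5/2}v$.

Define $F$ by (2.3) with $g(x)=y+\frac12B(x)+\phi(z)$. This map is $C^2$, has the required derivatives, and satisfies (1.2) with $S=\{g=0\}$.

*The points.* Let $0<\eta\le1/2$ and $z_k=-\sum_{j\ge k}\eta^ju_j$. Start at a large index with $y_k=0$. Determine the subsequent points $x_k=(y_k,z_k)$ from

$$g_k+g'(x_k)p_k=0,\qquad g_k=g(x_k),\quad p_k=x_{k+1}-x_k. \tag{4.7}$$

Put $b=1+\max_{\|w\|=1}\|B(w)\|$. The bounds $\|y_k\|\le\eta^k$ and $\|g_k\|\le b\eta^{2k-2}$ hold initially. If they hold at $k$, then $y_k=O(\eta^{2k})$ and $g'(x_k)=(I\ \ 0)+O(\eta^k)$. Thus (4.7) determines $y_{k+1}$, and

$$p_k=\eta^k(0,u_k)+O(\eta^{2k}),\qquad g_{k+1}=\tfrac12\eta^{2k}B(0,u_k)+R_k+O(\eta^{3k}).$$

Here $R_k=\phi(z_{k+1})-\phi(z_k)-\phi'(z_k)(z_{k+1}-z_k)$. It vanishes in case (a). In case (b), homogeneity and strict convexity give $R_k=\kappa\eta^{5k/2}v$ with $\kappa>0$. The two bounds therefore persist. With $\zeta_k=\|g_k\|$, we obtain

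$$g_k/\zeta_k-v_k\to0,\qquad \zeta_k=o(\|p_k\|),\qquad \limsup_k\zeta_{k+1}/\zeta_k\le C\eta^2, \tag{4.8}$$

where $C$ does not depend on $\eta$.

*The values and Jacobians.* By (4.7), (4.8) and $M(v_k)u_k=0$,

$$F(x_k)+F'(x_k)p_k=\big(0,\ -\tfrac12N(g_k)+\eta^kM(g_k)u_k\big)=o(\zeta_k\|p_k\|). \tag{4.9}$$

The second block row of $F'(x_k)$ has the form $T_kg'(x_k)+(0\ \ M(g_k))$ for a matrix $T_k$. Since $M(v_k)$ is rank deficient, it has a unit left null vector $\omega_k$. Let $\xi_k$ be the normalization of $(-A^{-T}T_k^T\omega_k,\omega_k)$. Then

$$\xi_k^TF'(x_k)=o(\zeta_k). \tag{4.10}$$

Choose $\hat F_k\in\{F(x_k),F(x_k)+\zeta_k^3\xi_k\}$ with $\xi_k^T\hat F_k\ne0$. With $w_k=p_k/\|p_k\|$, set

$$J_k=(I-\xi_k\xi_k^T)F'(x_k)(I-w_kw_k^T)-\hat F_kw_k^T/\|p_k\|.$$

Then $J_kp_k=-\hat F_k$, and $J_k^T\xi_k$ is a nonzero multiple of $p_k$. Hence $p_k=-J_k^+\hat F_k$. By (4.9) and (4.10), $J_k-F'(x_k)=o(\zeta_k)$.

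*The map.* Let $\chi$ be smooth, equal to one near the origin, and supported in $B_{1/4}(0)$. Summing over large $k$, define

$$\Theta(x)=F(x)+\sum_k\chi\!\left(\frac{x-x_k}{\zeta_k}\right)\Big(\hat F_k-F(x_k)+\big(J_k-F'(x_k)\big)(x-x_k)\Big).$$

On the support of the $k$th term, $\frac23\zeta_k\le\|g\|\le\frac43\zeta_k$. For small $\eta$ the supports are disjoint, and they accumulate only at $x^*$. The derivatives of order $j\le2$ of the $k$th term are $o(\zeta_k^{2-j})$. Hence $\Theta$ is $C^2$ and has the same two derivatives at $x^*$ as $F$. Since $\Theta-F=o(\|g\|^2)$, the local solution set and the error bound are preserved.

By construction, $p_k=p^N(x_k)$. For large $k$ its ratio is at least $1-C\eta^4$, with $C$ independent of $\eta$, and $\|p_{k+1}\|\le2\eta\|p_k\|$. For small $\eta$, each step is therefore accepted and the next one fits in the new trust region. □

We turn to generic data. For $L\ge r$, call the data *$L$-regular* if

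- $B(w)\ne0$ for every link $(v,w)$, and
- every sequence of $L$ links with $B(w_i)\in\mathbb Rv_{i+1}$ for $i<L$ has at most $r-1$ terms in $X'$.

The length $L$ is arbitrary, while the data have finitely many parameters, so the links cannot be perturbed independently. Instead we use the classical degeneration of the diagonal of projective space into products of linear subspaces. We also use Kleiman's theorem [11] in the following form. If a connected complex algebraic group acts transitively on a variety $Z$, and subvarieties $Z',Z''$ satisfy $\dim Z'+\dim Z''<\dim Z$, then a general translate of $Z'$ misses $Z''$.

**Lemma 4.4.** *Let $r\ge2$, $\mathbb P=\mathbb{CP}^{r-1}$ and $\mathcal I=\{([v],[y])\in\mathbb P\times\mathbb P:v^Ty=0\}$. Let $\Gamma'\subset\Gamma\subset\mathbb P\times\mathbb P$ be closed algebraic sets with $\Gamma\cap\mathcal I\subset\Gamma'$ and $\dim\Gamma'\le r-2$. Fix $L$. For all symmetric matrices $G$ outside a proper algebraic subset, every sequence*

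$$([v_i],[y_i])\in\Gamma\quad(1\le i\le L),\qquad Gy_i\in\mathbb Cv_{i+1}\quad(i<L), \tag{4.11}$$

*has at most $r-1$ terms in $\Gamma'$.*

**Proof.** Call $G$ bad if some sequence (4.11) has at least $r$ terms in $\Gamma'$. The conditions are algebraic, and projection along a projective variety preserves closed algebraic sets. So the bad complex symmetric matrices form an algebraic set, and it suffices to find one matrix that is not bad.

The group $GL_r(\mathbb C)$ acts by $Q\cdot([v],[y])=([Qv],[Q^{-T}y])$. Its orbits are $\mathcal I$, of dimension $2r-3$, and the complement, of dimension $2r-2$. For $1\le j\le r$, let $Z_j$ consist of the pairs in which $v$ vanishes after position $j$ and $y$ vanishes before position $j$. Then $\dim Z_j=r-1$ and $\dim(Z_j\cap\mathcal I)\le r-2$. Kleiman's theorem, applied on each orbit, gives $Q$ such that

$$(Q\cdot Z_j)\cap\Gamma'=\emptyset,\qquad j=1,\dots,r. \tag{4.12}$$

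Suppose that $G_\varepsilon=Q\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)Q^T$ is bad along a sequence $\varepsilon\downarrow0$. After passing to a subsequence, the corresponding sequences (4.11) converge to $L$ points of $\Gamma$, at least $r$ of which lie in $\Gamma'$. Write these limits in the coordinates $\hat v=Q^{-1}v$, $\hat y=Q^Ty$. Let $j_i$ be the position of the first nonzero entry of $\hat y_i$, and put $j_0=r$.

Before the limit is taken, $\hat v_{i+1}$ is proportional to $\operatorname{diag}(\varepsilon,\dots,\varepsilon^r)\hat y_i$. Its entries after position $j_i$, divided by the entry in position $j_i$, tend to zero. So each limit $\hat v_i$ vanishes after position $j_{i-1}$.

If $j_i\ge j_{i-1}$, the $i$th point lies in $Q\cdot Z_{j_{i-1}}$. By (4.12) it is not in $\Gamma'$, and hence not in $\mathcal I$. This forces $j_i=j_{i-1}$. Consequently

$$r=j_0\ge j_1\ge\dots\ge j_L\ge1,$$

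with a strict decrease at every point of $\Gamma'$. There can be at most $r-1$ such decreases, a contradiction. □

The next proof uses standard facts on semialgebraic sets [3, Ch. 2]. Projections and closures are semialgebraic, dimensions can be counted along fibres, and $\dim(\overline Z\setminus Z)<\dim Z$ for nonempty $Z$. Zariski closure preserves dimension. In particular, a semialgebraic null set lies in a proper algebraic set.

**Lemma 4.5.** *For each $L\ge r$, the data that are not $L$-regular lie in a proper algebraic subset $\mathcal E_L$ of the data space. This holds both in the general case and in the gradient case.*

**Proof.** The set in question is semialgebraic, so it suffices to show that it is null.

*Dimension of the links.* Let $D=\dim\mathcal M+e$, and let $\mathcal G'$ be the part of $\mathcal G$ where $Y$ is rank deficient. We claim that $\dim\mathcal G'\le D-1$.

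The first set in (4.1) is a graph of dimension $D$. Its frontier and its part over rank-deficient matrices have smaller dimension. For the second set, matrices of rank $\min\{d,e\}-j$, with $j\ge1$, have codimension $j(|m-n|+j)$, and their kernels have dimension at most $|m-n|+j$. For symmetric matrices these numbers are $j(j+1)/2$ and $j$. Since $u$ is taken up to scale, the claim follows.

For each unit $v$, the linear map $(M,N)\mapsto(M(v),N(v))$ is onto $\mathcal M\times\mathbb R^e$. Let $D_1$ be the dimension of the space of pairs $(M,N)$. The tuples $(M,N,v,[\sigma:u])$ with $(M(v),N(v),[\sigma:u])\in\mathcal G'$ then form a set of dimension at most $D_1+r-2$. Thus, for almost all $(M,N)$,

$$\dim X'\le r-2,\qquad \dim X\le r-1. \tag{4.13}$$

The second bound holds because, outside $X'$, the vector $w$ is proportional to

$$w(v)=\big(v,-\tfrac12M(v)^+N(v)\big),$$

which is a rational function of $v$ there.

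*Nonvanishing.* Write $B=GB^0$, with $G$ symmetric and nonsingular. In the general case we regard $G$ and the quadratic map $B^0$ as independent parameters. In the gradient case $G=A^{-1}$, and $B^0$ is determined by $(h,N,M)$.

We claim that, for almost all parameters, $B^0(w)\ne0$ on $X$. In the general case, $B^0(w)=0$ imposes $r$ independent linear conditions on $B^0$, so the claim follows from (4.13). In the gradient case, the same count applies to $h$ for links with $\sigma\ne0$, because $h\mapsto\nabla h(\sigma v)$ is onto $\mathbb R^r$. A link with $\sigma=0$ satisfies $M(v)u=0$, since $\|YY^+b\|\le\|b\|$ in (4.1). If also $B^0(0,u)=0$, then (2.4) gives $u^TM(v')u=0$ for all $v'\perp v$. These are $d+r-1$ independent conditions on $M$, while $(v,u)$ ranges over a set of dimension $d+r-2$. The claim follows.

If $r=1$, then $X'$ is empty and the data are $L$-regular for every nonsingular $G$.

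*Sequences of links.* Let $r\ge2$. At a fixed $v$ with $M(v)$ of full rank, $v^TB^0(w(v))$ is a nonconstant affine function of $B^0$, or of $h$ in the gradient case. For almost all parameters it is therefore not identically zero in $v$.

Fix such parameters. Let $\Gamma_0\subset\mathbb P\times\mathbb P$ be the closure of the graph of the rational map $[v]\mapsto[B^0(w(v))]$. It is irreducible, has dimension $r-1$, and is not contained in $\mathcal I$. Let $\Gamma_1$ be the Zariski closure of $\{([v],[B^0(w)]):(v,w)\in X'\}$. By (4.13), Lemma 4.4 applies to

$$\Gamma=\Gamma_0\cup\Gamma_1,\qquad \Gamma'=(\Gamma_0\cap\mathcal I)\cup\Gamma_1.$$

Hence $(GB^0,N,M)$ is $L$-regular for almost every real symmetric $G$.

For every $r$, Fubini's theorem now settles the gradient case. In the general case it gives a nonsingular $G$ that works for almost all $(B^0,N,M)$. Since $B^0\mapsto GB^0$ is a linear isomorphism, the proof is complete. □

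We can now state the main result.

**Theorem 4.3.** *Let Assumption 2.1 hold, in either the general or the gradient case, and let $\mathcal E_L$ be as in Lemma 4.5.*

*(i) Suppose that the data lie outside $\mathcal E_L$, where $L\ge r$. Then the index is at most $L$. There are $\epsilon,C>0$ such that every sequence satisfying (4.3) converges to a solution with R-order at least $2^{1-(r-1)/L}$. Among any $L$ consecutive sufficiently late iterations, all but at most $r-1$ accept the full Gauss–Newton step at the first trial and satisfy $\|\Theta_{k+1}\|\le C\|\Theta_k\|^2$.*

*(ii) Suppose that the data lie outside the null set $\bigcup_{L\ge r}\mathcal E_L$. Then the index is at most $r$, and every infinite sequence converging to $x^*$ has R-order exactly two. If (3.3) also holds, such a sequence reaches $\|\Theta_k\|\le\varepsilon$ after*

$$(1+o(1))\log_2\log(1/\varepsilon)$$

*evaluations of $\Theta$ as $\varepsilon\to0$, rejected steps included.*

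**Proof.** (i) A singular chain with $L$ terms would give $L\ge r$ links in $X'$, so the index is at most $L$.

There are $K,\epsilon_1>0$ with the following property. If $x_k,\dots,x_{k+L}\in B_{\epsilon_1}(x^*)$ and $\Delta_i\ge Kt_i$ for $k\le i<k+L$, then at most $r-1$ of these iterations have $\|p_i\|>Kt_i$. Otherwise, take counterexamples with $K\to\infty$ and $\epsilon_1\to0$. Along a subsequence, the positions of $r$ offending iterations are fixed and all directions and normalized steps converge. Lemma 4.2 then gives a sequence of links that contradicts $L$-regularity.

By Lemma 4.3, this property applies to all late windows when $\epsilon$ is small. Consider a late iteration with $\|p_i\|\le Kt_i$. Since $\Delta_i/t_i\to\infty$, its step is $p^N(x_i)$. By (3.2), all its trial steps have length at most $Kt_i\le\nu\sqrt{t_i}$, so none is rejected. Lemma 4.1(iii) gives $\|\Theta_{i+1}\|\le C\|\Theta_i\|^2$.

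The quantity $-\log(C\|\Theta_k\|)$ is eventually positive, never decreases, and at least doubles at each such iteration. Together with (4.4), this gives the R-order.

(ii) Part (i) applies for every $L\ge r$. Hence the index is at most $r$, the R-order is at least two, and only $o(k)$ of the first $k$ iterations contain a rejection.

Since $B$ does not vanish on links, Lemma 4.2 applied to subsequences, together with Lemma 4.1(iii), gives

$$\|\Theta_k\|\le C\|p_k\|,\qquad \|p_k\|^2\le C\|\Theta_{k+1}\| \tag{4.14}$$

for large $k$. Thus $\limsup_k|\log\|\Theta_k\||^{1/k}\le2$. Since $\|\Theta_k\|/C\le\|x_k-x^*\|\le C\|\Theta_k\|^{1/2}$, both residuals and errors have R-order exactly two. The tolerance $\varepsilon$ is therefore reached in $(1+o(1))\log_2\log(1/\varepsilon)$ iterations.

Under (3.3), the bound (4.14) shows that iteration $k$ starts with radius at most $C\sqrt{t_k}$. Each rejection multiplies the radius by at most $\gamma_2$, and no rejection occurs once it is below $\nu\sqrt{t_k}$. The number of rejections per iteration is thus bounded, so their total over the first $k$ iterations is $o(k)$. □

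For the data in (ii), part (i) also covers sequences whose limit is a neighbouring solution. Given any $\omega<2$, all sequences satisfying (4.3) with a sufficiently small $\epsilon$ have R-order at least $\omega$.

## 5. Examples

### 5.1. Linear convergence under the error bound

The polynomial map $\Theta(y,z)=(y-z^2,\ y(y-z^2))$ satisfies Assumption 2.1 at the origin. Here $M=0$, so the index is infinite. The Gauss–Newton step sends $(0,z)$ to $(0,z/2)$, with ratio $15/16$. With the parameters of [12], TREI-GN therefore converges only linearly from small $z\ne0$.

### 5.2. Unbounded steps at a solution of index two

Let $g_1=y_1-z^2$, $g_2=y_2$ and $\Theta=(g_1,\ g_2,\ zg_1-g_2^2)$. At the origin, $M(v)=v_1$ and $B(0,u)=(-2u^2,0)$. The singular pairs have $v=(0,\pm1)$, so the index is two.

For $g_1\ne0$, the last component of $p^N$ is $-g_2^2/g_1$, which is unbounded in every neighbourhood of the origin. From $(y_1,y_2,z)=(2\sigma^3,\sigma^2,0)$, the full step reduces the residual by a factor tending to $1/4$ as $\sigma\to0$. Thus Theorem 4.1 applies, although no one-step quadratic estimate holds near the solution.

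### 5.3. Systems of index at most two

In the gradient case, (2.4) gives $v^TAB(0,u)=u^TM(v)u$. A singular chain with two terms would therefore satisfy $B(0,u_1)^TAB(0,u_2)=0$. This is impossible if $d=1$, $A$ is positive definite and $S$ has nonzero curvature at $x^*$. Under Assumption 2.1, curved one-dimensional sets of minimizers thus have index at most two, with no genericity hypothesis.

In the general case, rank-deficient $e\times d$ matrices have codimension $|m-n|+1$. If $|m-n|\ge r-1$, almost every $M$ has no singular pair, and the index is one. Lemma 4.2 then gives $p^N(x)=O(t(x))$. The dogleg step is never invoked near $x^*$, so the quadratic rate holds for TREI-GN itself.

## 6. Conclusions and perspectives

At an interior rank-deficient solution satisfying the error bound, finiteness of the index is exactly the condition on the first two derivatives that guarantees R-superlinear convergence of the method of Section 3. Generically the method attains the R-order of Newton's method, without rank estimation or a parameter tied to the residual. Particular systems of infinite index can still behave well. Systems of locally constant rank are an example, since that property is not determined by two derivatives at one point.

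Two cases are not covered. Active bounds and inequalities change the direction in which the iterates approach $S$. Dogleg steps also introduce additional transitions between directions, and our positive results apply to them only when the index is one. It would be useful to know whether these larger families of transitions admit a generic bound like that of Lemma 4.5.
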